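\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}

\title{Phase Transitions for Correlated Databases\\ with Unlabeled Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian databases record $d$ features of $n\ge d$ users. We ask when one can tell that they are $\rho$-correlated, and align them, if both the rows and the columns of one database have been permuted. This is the rectangular, or unbalanced bipartite, form of Gaussian graph matching. We find the sharp threshold for every aspect ratio as $d\to\infty$. It lies at $\rho^2d=(1+o(1))\Theta(n,d)$, where the explicit function $\Theta$ decreases from $4\log d$ at $n=d$ to $\log d$ at $n=d^{3/2}$, and is independent of $n$ from there on. Below the threshold, no test beats random guessing and no positive fraction of either permutation can be found. Above it, the correlation can be detected and the features can be aligned exactly, even where the users cannot be matched. For $n\ge d^{3/2+\varepsilon}$ we locate the detection transition more precisely, at $\rho^2d=\log(2d\log d)+o(1)$.
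\end{abstract}

\section{Introduction}

An anonymized table often loses two sets of labels: the names of its users and the names of its features. Given two such tables, can we decide whether they are noisy copies of each other? If they are, can we tell which column is which?

These questions arise in schema matching with opaque column names \cite{KN03} and in the joint alignment of samples and features across heterogeneous data sets \cite{RVFC20}. The difficulty is circular. Comparing two users requires aligned features, and comparing two features seems to require aligned users.

When the features are labeled, the Gaussian problem is well understood. Database alignment was introduced in \cite{CMK18}. For small $\rho$, the users can be matched exactly once $\rho^2d$ passes $4\log n$ \cite{DCK19}. Detection needs much less. A test based on column sums succeeds if $\rho^2d\to\infty$ \cite{KN22}, and Elimelech and Huleihel \cite{EH23} proved that every test fails if $\rho^2d\to0$, however large $n$ is. Their idea was to compare the cycle counts that govern the second moment of the likelihood ratio with independent Poisson variables. This removes $n$ from the bound.

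The case of a symmetric $d\times d$ matrix, whose rows and columns are relabeled by one permutation, is also settled. There, detection and recovery share the threshold $\rho^2d=4\log d$ \cite{WXY23,WXY22,Gan22}, at which the information in the entries equals the entropy of the permutation. To our knowledge, the threshold for rectangular tables with two hidden permutations has not been determined. By \cite{EH23} it is at least of order one, and a union bound over both permutations shows that it is at most $2\log n+2(d/n)\log d$. These bounds do not even say whether it grows with $n$. Our goal is to \emph{find this threshold, with its constant, for all aspect ratios.}

The graph case suggests that the union bound is tight. We show that this is so only when $n=d^{1+o(1)}$. Adding users makes the problem easier, until $n$ reaches $d^{3/2}$, and further users make no difference to first order. Table~\ref{tab} summarizes the results.

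\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Asymptotics}&\textbf{Union bound}&\textbf{Sharp threshold}\\\hline
$n=d^{1+o(1)}$&$2(1+d/n)\log d$&$2(1+d/n)\log d$\\
$n=d^a$, $1<a<3/2$&$2a\log d$&$2(\sqrt{2a-1}-\sqrt{a-1})^2\log d$\\
$n\ge d^{3/2}$&$2\log n$&$\log d$\\\hline
\end{tabular}
\caption{The critical value of $\rho^2d$, to first order. It is the same for weak detection, strong detection, partial feature recovery and exact feature recovery.}
\label{tab}
\end{table}

Our lower bounds apply the idea of \cite{EH23} twice. The Poisson comparison for the users shows that two feature permutations agreeing in $f$ places contribute at most about $\exp(e^{\rho^2f}-1)$ to the second moment, for every $n$. The Poisson comparison for the features then averages over $f$. As in \cite{WXY23}, large $f$ requires conditioning; we cap the likelihood ratio of each user. For tall tables, our upper bound breaks the circularity by holding out features. Most columns are used to flag pairs of users, as in the count test of \cite{EH23}. The held-out columns are then checked by the sum test of \cite{KN22}, restricted to the flagged pairs. This works even when almost all flagged pairs are wrong.

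Several other works are related. Detection with labeled features and general distributions is treated in \cite{PH24,JWX25}, which also contain second moment bounds free of $n$. Deleted and repeated columns are studied in \cite{BE24}, where the order of the columns is preserved. Two recent papers combine a row permutation with an unknown continuous parameter. Gong, Wu and Xu \cite{GWX26} detect a hidden linear dependence of a scalar response on covariates. Wang \cite{Wan26} recovers the row matching when the geometry relating the databases is unknown.

\paragraph{Notation.}
We write $\S_n$ for the permutations of $[n]=\{1,\dots,n\}$, and $N_k(\sigma)$ for the number of $k$-cycles of $\sigma$. We say that $\sigma$ \emph{moves} $i$ if $\sigma_i\ne i$. The rows and columns of a matrix $X$ are $X_i$ and $X_{\cdot j}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\Fr$. Logarithms are natural. Limits are taken along sequences $(\rho,d,n)$ with $n\ge d\to\infty$, and inequalities are asserted for large $d$. The abbreviation w.h.p.\ means with probability tending to one, and $o_\P,O_\P$ denote orders in probability.

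\section{Problem Formulation and Main Results}

\paragraph{Probabilistic Model.}
We observe $X,Y\in\mathbb R^{n\times d}$. Under the null law $\P_0$, all entries are independent standard Gaussians. Under $\P_{\sigma,\tau}$, where $\sigma\in\S_n$ and $\tau\in\S_d$ are unknown,
\[
(X_{ij},Y_{\sigma_i\tau_j})\ \stackrel{\rm i.i.d.}{\sim}\
\mathcal N\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}\right),
\qquad (i,j)\in[n]\times[d].
\]
The correlation $\rho\in(0,1)$ is known. The assumptions $\rho>0$ and $n\ge d$ lose nothing, since we may negate $Y$ and transpose both tables. Let
\[
\ell(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\right)
\]
be the likelihood ratio of one pair, and put
\[
L_{\sigma,\tau}=\prod_{i,j}\ell(X_{ij},Y_{\sigma_i\tau_j}),\qquad
L_\tau=\frac1{n!}\sum_\sigma L_{\sigma,\tau},\qquad
L=\frac1{d!}\sum_\tau L_\tau .
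\]
We denote by $\P_\tau$ the law with density $L_\tau$ with respect to $\P_0$.

\paragraph{Learning Problem.}
Tests $\phi$ and estimators $\hat\sigma,\hat\tau$ may be randomized. The minimax testing risk is
\[
\mathsf R^\star=\inf_\phi\Big\{\P_0(\phi=1)+\max_{\sigma,\tau}\P_{\sigma,\tau}(\phi=0)\Big\}.
\]

\begin{definition}
Along a sequence $(\rho,d,n)$, we say that:
\begin{enumerate}
\item Strong detection is possible if $\mathsf R^\star\to0$, and weak detection is impossible if $\mathsf R^\star\to1$.
\item Exact feature recovery is possible if $\inf_{\hat\tau}\max_{\sigma,\tau}\P_{\sigma,\tau}(\hat\tau\ne\tau)\to0$.
\item Partial recovery is impossible if, for independent uniform $\sigma$ and $\tau$, all estimators satisfy $\E|\{i:\hat\sigma_i=\sigma_i\}|=o(n)$ and $\E|\{j:\hat\tau_j=\tau_j\}|=o(d)$.
\end{enumerate}
\end{definition}

\paragraph{Main Results.}
Define
\[
\Theta(n,d)=\begin{cases}
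2\left(\sqrt{\log(n^2/d)}-\sqrt{\log(n/d)}\right)^2+\dfrac{2d}{n}\log d,& d\le n<d^{3/2},\\[2mm]
\log d,& n\ge d^{3/2}.
\end{cases}
\]
This function is nonincreasing in $n$ and lies between $\log d$ and $4\log d$. In the following statements $\varepsilon>0$ is an arbitrary constant. We give the upper bound first.

\begin{theorem}[Detection and exact recovery]\label{th:up}
If $\rho^2d\ge(1+\varepsilon)\Theta(n,d)$, then strong detection and exact feature recovery are possible.
\end{theorem}

\begin{rmk}[Features vs.\ users]
Matching all but $o(n)$ users requires $-d\log(1-\rho^2)\ge(2-o(1))\log n$, even if $\tau$ is known \cite{DCK19}. So for $n\ge d^{1+\varepsilon}$ the features can be aligned strictly before the users. For example, if $\log n=\sqrt d$, then $\rho^2\approx(\log d)/d$ suffices for the features, whereas the users need $\rho^2$ of at least about $2/\sqrt d$.
\end{rmk}

When $\tau$ is known and $d\to\infty$, \cite{DCK19} shows that $\sigma$ can be recovered w.h.p.\ if $-d\log(1-\rho^2)\ge(4+\varepsilon)\log n$, and cannot if $-d\log(1-\rho^2)\le(4-\varepsilon)\log n$. The first condition implies $\rho^2d\ge(4+\varepsilon/2)\log d$, so Theorem~\ref{th:up} supplies $\tau$. This proves the following.

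\begin{corollary}
The sharp threshold for exact recovery of the pair $(\sigma,\tau)$ is $-d\log(1-\rho^2)=4\log n$.
\end{corollary}

The next theorem shows that Theorem~\ref{th:up} is tight.

\begin{theorem}[Impossibility]\label{th:low}
If $\rho^2d\le(1-\varepsilon)\Theta(n,d)$, then weak detection and partial recovery are impossible.
\end{theorem}

For tall tables we determine the transition up to an additive $o(1)$.

\begin{theorem}[Location of the transition]\label{th:fine}
Let $n\ge d^{3/2+\varepsilon}$.
\begin{enumerate}
\item If $\rho^2d\ge\log(2d\log d)+\varepsilon$, then strong detection is possible, and w.h.p.\ all but $o(d)$ features can be matched correctly.
\item If $\rho^2d\le\log(2d\log d)-\varepsilon$, then weak detection and partial recovery are impossible.
\end{enumerate}
\end{theorem}

We make two reductions. First, by passing to subsequences, we may assume that $\log n/\log d\to a\in[1,\infty]$ and $d/n\to b\in[0,1]$. Then $\Theta(n,d)/\log d$ converges to
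\[
t^\star=\begin{cases}2(1+b),&a=1,\\ 2(\sqrt{2a-1}-\sqrt{a-1})^2,&1<a<3/2,\\ 1,&a\ge3/2.\end{cases}
\]
For $a>1$, let $h_0=\min\{1,\sqrt{2(a-1)}\}$. Substitution gives
\begin{equation}\label{eq:h}
\tfrac12(\sqrt{t^\star}+h_0)^2-h_0^2=1,\qquad a-\tfrac12h_0^2\ge1,
\end{equation}
with equality in the second relation when $a\le3/2$.

Second, replacing $Y$ by $sY+\sqrt{1-s^2}\,Y'$, with $Y'$ an independent standard Gaussian matrix, preserves $\P_0$ and changes $\rho$ to $s\rho$. All our tasks therefore become easier as $\rho$ grows. In Theorems~\ref{th:up} and~\ref{th:low} we may thus take
\[
\rho^2d=t\log d
\]
for a constant $t>t^\star$ or $0<t<t^\star$, respectively. In Theorem~\ref{th:fine} we may assume equality in the conditions on $\rho$. In all cases $d\rho^4\to0$.

\section{Upper Bounds}

This section proves Theorem~\ref{th:up}. We use the following standard tail bound throughout.

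\begin{lemma}\label{lem:bil}
Let the pairs $(U_e,V_e)$, $e\in[m]$, be independent standard bivariate Gaussians with correlation $\varrho\in\{0,\rho\}$. Let $Q=U^TDV$ for a real matrix $D\neq0$. Then $\E Q=\varrho\tr D$ and, for $s>0$ and either sign,
\[
\P\big(\pm(Q-\E Q)\ge s\big)\le\exp\left(-\frac{s^2}{2(1+\rho)^2(\|D\|_\Fr^2+s\|D\|)}\right).
\]
For $s=(\log d)^2\|D\|_\Fr$, the right side is at most $\omega_d:=e^{-(\log d)^2/16}$.
\end{lemma}

\begin{proof}
The covariance matrix of $(U,V)$ has norm at most $1+\rho$. Diagonalizing gives $Q-\E Q=\sum_k\mu_k(\xi_k^2-1)$ with independent standard Gaussians $\xi_k$, where $2\sum_k\mu_k^2\le(1+\rho)^2\|D\|_\Fr^2$ and $2\max_k|\mu_k|\le(1+\rho)\|D\|$. For $2|\theta\mu|<1$ we have $\log\E e^{\theta\mu(\xi_1^2-1)}\le\theta^2\mu^2/(1-2|\theta\mu|)$, and the Chernoff bound gives the inequality. The last claim follows from $\|D\|\le\|D\|_\Fr$.
\end{proof}

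\paragraph{The case $a>1$.}
Choose an integer $B$ so large that $t'=(1-4/B)t>t^\star$. By \eqref{eq:h}, for $h>0$ slightly smaller than $h_0$ there is $\beta>0$ such that
\begin{equation}\label{eq:slack}
\tfrac12(\sqrt{t'}+h)^2-h^2>1+\beta,\qquad a-\tfrac12h^2>1+\beta .
\end{equation}
Split $[d]$ into $B$ blocks whose sizes differ by at most one. Let $\mathcal K$ be the family of unions of one, two or three blocks, so that $|\mathcal K|\le B^3$. For $\pi\in\S_d$ and $K\in\mathcal K$, define the $n\times n$ matrix $A=A(\pi,K)$ of flagged pairs by
\[
A_{ii'}=\Ind\left\{\frac{\sum_{j\notin K}X_{ij}Y_{i'\pi_j}}{\big(\sum_{j\notin K}X_{ij}^2\big)^{1/2}}\ge(\sqrt{t'}+h)\sqrt{\log d}\right\}.
\]
We call $\pi$ \emph{certified} if
\begin{equation}\label{eq:cert}
X_{\cdot j}^T\,A(\pi,K)\,Y_{\cdot\pi_j}>(\log d)^2\,\|A(\pi,K)\|_\Fr
\qquad\text{for all }K\in\mathcal K\text{ and }j\in K.
\end{equation}
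The test rejects the null if a certified permutation exists, and the estimator returns such a permutation.

Under $\P_0$, fix $\pi$ and a block $K$. Given $A(\pi,K)$, the $|K|$ events in \eqref{eq:cert} are independent. Each has probability at most $\omega_d$, by Lemma~\ref{lem:bil}. The Type-I error is therefore at most $d!\,\omega_d^{\lfloor d/B\rfloor}\to0$.

Under the alternative we may relabel $Y$ so that $\sigma=\Id$ and $\tau=\Id$. We first show that $\Id$ is certified w.h.p. Fix $K\in\mathcal K$, let $A=A(\Id,K)$, and put $p=\E A_{11}$ and $q=\E A_{12}$. For $i\ne i'$, the ratio defining $A_{ii'}$ is standard Gaussian. For $i=i'$, it equals
\[
\rho\Big(\sum_{j\notin K}X_{ij}^2\Big)^{1/2}+\sqrt{1-\rho^2}\,\xi ,
\]
where $\xi$ is standard Gaussian and independent of $X$. Since $|K|\le3\lceil d/B\rceil$, the first term exceeds $\sqrt{t'\log d}$ w.h.p. Hence
\[
q\le d^{-(\sqrt{t'}+h)^2/2},\qquad p\ge d^{-h^2/2-o(1)} .
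\]
By \eqref{eq:slack}, both $np$ and $p^2/q$ are at least $d^{1+\beta}$. It follows that
\[
\E\|A\|_\Fr^2\le np+n^2q\le2(np)^2d^{-1-\beta}.
\]
Markov's inequality gives $\|A\|_\Fr^2\le(np)^2d^{-1-\beta}\log d$ w.h.p. The variable $\tr A$ is binomial with mean $np\to\infty$, so $\tr A\ge np/2$ w.h.p. On these events,
\[
\frac{\rho\tr A}{\|A\|_\Fr}\ge\frac{\sqrt t}{2}\,d^{\beta/2}\ge2(\log d)^2 .
\]
The columns indexed by $K$ are independent of $A$. Given such an $A$, each inequality in \eqref{eq:cert} therefore fails with probability at most $\omega_d$. There are at most $B^3$ matrices and $B^3d$ inequalities, so $\Id$ is certified w.h.p.

Now let $\pi$ move $k\ge2$ features. The pairs $W_j=(X_{\cdot j},Y_{\cdot j})$ are independent, and $A(\pi,K)$ depends only on those with $j\in K^c\cup\pi(K^c)$. Call a moved feature $j$ \emph{clean} for $K$ if $\pi^{-1}_j$, $j$ and $\pi_j$ all belong to $K$. In that case neither $j$ nor $\pi_j$ lies in $K^c\cup\pi(K^c)$.

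Every moved feature is clean for some $K\in\mathcal K$, so some $K$ has at least $k/B^3$ clean features. Each set $\{j,\pi_j\}$ meets the corresponding sets of at most two other features. We can therefore select at least $k/(3B^3)$ clean features whose sets are disjoint. For the selected $j$, the vectors $X_{\cdot j}$ and $Y_{\cdot\pi_j}$ are mutually independent, and jointly independent of $A(\pi,K)$. By Lemma~\ref{lem:bil}, $\pi$ is certified with probability at most $\omega_d^{k/(3B^3)}$. At most $d^k$ permutations move $k$ features, and
\[
\sum_{k\ge2}\big(d\,\omega_d^{1/(3B^3)}\big)^k\to0 .
\]
Thus w.h.p.\ the true permutation is the only certified one. This proves both claims for $a>1$.

\paragraph{The case $a=1$.}
Here we maximize over both permutations, as in the graph setting \cite{WXY22,WXY23}. Exact feature recovery needs a second stage, because the users need not be exactly recoverable. Since $t>2(1+b)$, there is $\eta\in(0,1/2)$ such that
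\begin{equation}\label{eq:ent}
(1-\eta)^4\,\frac{\rho^2nd}{2}\ge n\log n+d\log d .
\end{equation}
For $F\subseteq[d]$, $\sigma\in\S_n$ and a permutation $\tau$ of $F$, let
\[
T_F(\sigma,\tau)=\sum_{i\in[n]}\sum_{j\in F}X_{ij}Y_{\sigma_i\tau_j}.
\]
We reject the null if $\max T_{[d]}\ge(1-\eta)\rho nd$. By Lemma~\ref{lem:bil}, the Type-II error vanishes and the Type-I error is at most $n!\,d!\exp\{-(1-\eta-o(1))^2\rho^2nd/2\}$. The latter vanishes by \eqref{eq:ent}.

\begin{lemma}\label{lem:rough}
For every $\delta>0$ there is $c(\delta)>0$ such that the following holds whenever $|F|\ge(1-\eta)d$. With $\P_{\Id,\Id}$-probability at least $1-e^{-c(\delta)n\log d}$, the maximizer of $T_F$ moves at most $\delta n$ rows and at most $\delta d$ columns.
\end{lemma}

\begin{proof}
A pair moving $r$ rows and $k$ columns moves $m=r|F|+kn-rk\ge\max\{r|F|,kn\}$ cells of $[n]\times F$. By \eqref{eq:ent}, the number of such pairs is at most
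\[
n^rd^k\le\exp\left(m\,\frac{n\log n+d\log d}{(1-\eta)nd}\right)\le e^{(1-\eta)^3\rho^2m/2}.
\]
Suppose $r>\delta n$ or $k>\delta d$. Then $\rho^2m\ge\delta(1-\eta)t\,n\log d$. If such a pair is the maximizer, then, summing over its moved cells,
\[
\sum X_{ij}Y_{\sigma_i\tau_j}\ge(1-\eta)\rho m\qquad\text{or}\qquad\sum X_{ij}Y_{ij}\le(1-\eta)\rho m .
\]
By Lemma~\ref{lem:bil}, these events have probabilities at most $e^{-(1-\eta-o(1))^2\rho^2m/2}$ and $e^{-(\eta-o(1))^2\rho^2m/2}$. Sum the first bound over the pairs and over $(r,k)$. Sum the second over the at most $2^{n+d}$ possible sets of moved cells. Both sums are $e^{-\Omega(n\log d)}$.
\end{proof}

Fix $\delta>0$ with $2\delta<\min\{\eta,c(\eta)\}$. Let $\tau^0$ be the column part of the maximizer of $T_{[d]}$. Let $\hat\tau$ maximize $L_\pi$ among the $\pi$ that differ from $\tau^0$ in at most $\delta d$ places. This estimator ignores the order of the rows, so it suffices to analyze it under $\P_\Id$. By Lemma~\ref{lem:rough}, w.h.p.\ $\tau^0$ moves at most $\delta d$ features. In that case an error implies $L_\pi\ge L_\Id$ for some $\pi$ moving $k\in[2,2\delta d]$ features.

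Fix such a $\pi$. We have $\P_\Id(L_\pi\ge L_\Id)\le\E_0\min\{L_\Id,L_\pi\}$, which is at most the sum of the two error probabilities of any test between $\P_\Id$ and $\P_\pi$. To construct a test, let $F$ be the set of fixed points of $\pi$, and let $\hat\sigma$ be the row part of the maximizer of $T_F$. Decide according to the sign of
\[
Q=\sum_{j\notin F}\sum_iX_{ij}\big(Y_{\hat\sigma_ij}-Y_{\hat\sigma_i\pi_j}\big).
\]
Under either hypothesis, condition on the hidden $\sigma$. By Lemma~\ref{lem:rough}, $\hat\sigma$ agrees with $\sigma$ in at least $(1-\eta)n$ places, except with probability $e^{-c(\eta)n\log d}$. It is also independent of the columns outside $F$.

Given such a $\hat\sigma$, the statistic $Q$ has the form in Lemma~\ref{lem:bil}, with $\|D\|_\Fr^2=2nk$ and $\|D\|\le2$. Its mean is at least $(1-\eta)\rho nk$ under $\P_\Id$ and at most $-(1-\eta)\rho nk$ under $\P_\pi$. Inequality \eqref{eq:ent} gives $(1-\eta)^4\rho^2n\ge4\log d$, so the sign is wrong with probability at most
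\[
e^{-(1-\eta-o(1))^2\rho^2nk/4}\le d^{-(1+\eta)k}.
\]
Consequently,
\[
\P_\Id(\hat\tau\ne\Id)\le o(1)+2\sum_{2\le k\le2\delta d}d^k\left(d^{-(1+\eta)k}+e^{-c(\eta)n\log d}\right)\to0 .
\]
This completes the proof of Theorem~\ref{th:up}.\qed

\section{Lower Bounds}

Averaging over the two permutations gives $\mathsf R^\star\ge1-\frac12\E_0|L-1|$. We bound the right side through a conditional second moment. For an event $\G$, define
\[
Z(\sigma,\tau)=\E_{\Id,\Id}[L_{\sigma,\tau}],\qquad Z_\G(\sigma,\tau)=\E_{\Id,\Id}[L_{\sigma,\tau}\Ind_\G].
\]
Expectations of $Z$ and $Z_\G$ are taken over independent uniform $\sigma$ and $\tau$. We abbreviate $r=N_1(\sigma)$ and $f=N_1(\tau)$.

The map $(i,j)\mapsto(\sigma_i,\tau_j)$ splits the cells into orbits. Under $\P_{\Id,\Id}$, the factors of $L_{\sigma,\tau}$ belonging to different orbits are independent. Their means are given by the one-feature case of \cite[Lemma 10]{KN22}; see also \cite[Lemma 1]{EH23}.

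\begin{lemma}\label{lem:orbit}
For each orbit $O$, we have $\E_{\Id,\Id}\prod_{(i,j)\in O}\ell(X_{ij},Y_{\sigma_i\tau_j})=(1-\rho^{2|O|})^{-1}$.
\end{lemma}

We use the Poisson comparison of \cite{EH23} in a form that has no error term.

\begin{lemma}\label{lem:pois}
If $\sigma$ is uniform on $\S_n$ and $x_1,\dots,x_n\ge1$, then
$\E\prod_kx_k^{N_k(\sigma)}\le\exp\big(\sum_k(x_k-1)/k\big)$.
\end{lemma}

\begin{proof}
Expand $x_k^{N_k}=\sum_{m}\binom{N_k}{m}(x_k-1)^m$, and use the classical identity \cite{AT92}
\[
\E\prod_k\binom{N_k}{m_k}=\Ind\Big\{\sum_kkm_k\le n\Big\}\prod_k\frac1{k^{m_k}m_k!}.
\]
All terms are nonnegative, so dropping the indicator gives an upper bound.
\end{proof}

The same identity shows that $\P(f\ge m)\le1/m!$ for every integer $m\geq0$.

Let $w_k=(1-\rho^{2k})^{-d}$. The rows in a $k$-cycle of $\sigma$ contain at most $d$ orbits, each of length at least $k$. A fixed row contains $f$ orbits of length one and at most $d$ longer ones. By Lemma~\ref{lem:orbit}, the orbits of length at least two together contribute a factor of at most
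\[
W(\sigma)=w_2^{\,r}\prod_{k\ge2}w_k^{N_k(\sigma)}.
\]
Since $\sum_{k\ge2}(w_k-1)=O(d\rho^4)=o(1)$, Lemma~\ref{lem:pois} yields
\begin{equation}\label{eq:key}
\E_\sigma\big[z^{r}W(\sigma)\big]\le\exp\big(zw_2-1+o(1)\big),\qquad\text{uniformly in }z\ge1\text{ and in }n.
\end{equation}
The next proposition reduces both lower bounds to the case of large $f$. The passage from a second moment bound to impossibility of recovery follows a known pattern; see, e.g., \cite{RXZ19}.

\begin{prop}\label{prop:main}
Let $f_0>0$ satisfy $(1-\rho^2)^{-f_0}=o(f_0)$.
\begin{enumerate}
\item For $y\in\{1,2\}$, we have $\E[y^{r+f}Z\,\Ind\{f\le f_0\}]\le e^{2(y-1)}+o(1)$.
\item If $\P_{\Id,\Id}(\G)\to1$ and $\E[Z_\G\Ind\{f>f_0\}]\to0$, then weak detection and partial recovery are impossible.
\end{enumerate}
\end{prop}

\begin{proof}
There are $rf$ orbits of length one, so $Z\le(1-\rho^2)^{-rf}W(\sigma)$. By convexity, $(1-\rho^2)^{-f}\le1+\nu f$ for $f\le f_0$, where $\nu=(1-\rho^2)^{-f_0}/f_0\to0$. We apply \eqref{eq:key} to $\sigma$ and then Lemma~\ref{lem:pois} to $\tau$:
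\[
\E[y^{r+f}Z\,\Ind\{f\le f_0\}]\le e^{yw_2-1+o(1)}\,\E_\tau\big[(ye^{yw_2\nu})^f\big]\le e^{2(y-1)+o(1)}.
\]
This is the first claim.

For the second, let $\G_{\sigma,\tau}$ be the event that $\G$ occurs after $Y$ is replaced by $(Y_{\sigma_i\tau_j})_{i,j}$. Put
\[
\tilde L=\frac1{n!\,d!}\sum_{\sigma,\tau}L_{\sigma,\tau}\Ind_{\G_{\sigma,\tau}} .
\]
Relabeling $Y$ shows that $\E_0[L_{\sigma,\tau}L_{\sigma',\tau'}\Ind_{\G_{\sigma,\tau}}]=Z_\G(\sigma^{-1}\sigma',\tau^{-1}\tau')$. Hence $\E_0\tilde L^2\le\E Z_\G\le1+o(1)$. Also $\tilde L\le L$ and $\E_0\tilde L=\P_{\Id,\Id}(\G)\to1$. Therefore $\E_0|L-1|\to0$, and weak detection is impossible.

Now draw $(\sigma,\tau)$ uniformly, draw the data from $\P_{\sigma,\tau}$, and draw $(\sigma',\tau')$ from the posterior, whose weights are $L_{\sigma',\tau'}/(n!\,d!\,L)$. The probability that the two pairs agree in a total of at least $\sqrt d$ rows and columns is at most
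\[
\P_{\Id,\Id}(\G^c)+\E_0[L\Ind\{L<1/2\}]+2\,\E\big[Z_\G\Ind\{r+f\ge\sqrt d\}\big].
\]
The first two terms vanish. The last vanishes by the hypothesis and the first claim with $y=2$. Let $\mu_{jj'}$ be the posterior probability that $\tau_j=j'$. Then $\E\sum_{j,j'}\mu_{jj'}^2$ is the expected number of agreements of $\tau$ and $\tau'$, which is $o(d)$. By Cauchy--Schwarz, any estimator has
\[
\E\sum_j\mu_{j\hat\tau_j}\le\Big(d\,\E\sum_{j,j'}\mu_{jj'}^2\Big)^{1/2}=o(d)
\]
correct features on average. The same argument applies to the users.
\end{proof}

For a correlated pair, $\log\ell=-\frac12\log(1-\rho^2)+\frac\rho2(\xi_1^2-\xi_2^2)$, where $\xi_1$ and $\xi_2$ are the standardized sum and difference of the pair. Thus, for fixed $\lambda>0$,
\begin{equation}\label{eq:M}
M_\lambda:=\E_{\Id,\Id}\,\ell(X_{11},Y_{11})^\lambda=(1-\rho^2)^{-\lambda/2}(1-\lambda^2\rho^2)^{-1/2}=e^{\lambda(1+\lambda)\rho^2/2+O(\rho^4)}.
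\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:low}]
If $a>1$, set $\lambda=h_0/\sqrt{t^\star}\in(0,1]$. If $a=1$, choose $\lambda\in(0,1]$ with $(1+\lambda)t<2(1+b)$. For $0\le f\le d$, define
\[
u_f=\max\{n,M_\lambda^{f/\lambda}\},\qquad v_f=nM_\lambda^fu_f^{-\lambda}=\min\{n^{1-\lambda}M_\lambda^f,\,n\}.
\]
The number $u_f$ will cap the likelihood ratio of one user on $f$ features. We claim that there are constants $C\ge1$ and $c>0$ such that, for all $f$,
\begin{equation}\label{eq:uv}
v_f\le Cd,\qquad n\log(u_f/n)\le(1-c)f\log d .
\end{equation}

Suppose first that $b=0$. It suffices to show $n^{1-\lambda}M_\lambda^d\le d$, since this gives $v_f\le d$ and $u_f=n$. If $a\ge3/2$, then $\lambda=1$ and $M_1^d=d^{t+o(1)}$ with $t<1$. Otherwise, by \eqref{eq:M}, it is enough that
\[
a(1-\lambda)+\tfrac12t\lambda(1+\lambda)<1 .
\]
For $a=1$ this holds by the choice of $\lambda$. For $1<a<3/2$, the equalities in \eqref{eq:h} give $a=t^\star/2+h_0\sqrt{t^\star}$. The left side then equals $a-h_0^2/2=1$ at $t=t^\star$, so it is smaller than one for $t<t^\star$.

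Suppose next that $b>0$, so that $a=1$. Then $v_f\le n=O(d)$. Moreover,
\[
n\log\frac{u_f}n\le\frac{nf}{d}\Big(\frac d\lambda\log M_\lambda-\log n\Big)_+
=\left(\frac{((1+\lambda)t/2-1)_+}{b}+o(1)\right)f\log d ,
\]
and the constant in the last bracket is smaller than one. This proves \eqref{eq:uv}.

For $F\subseteq[d]$, let $\ell_{i,F}=\prod_{j\in F}\ell(X_{ij},Y_{ij})$, and define
\[
\G=\Big\{\prod_{i=1}^n\max\{1,\ell_{i,F}/u_{|F|}\}\le e^{(C+1)d/\lambda}\ \text{ for all }F\subseteq[d]\Big\}.
\]
For $|F|=f$, the $\lambda$-th moment of this product under $\P_{\Id,\Id}$ is at most
\[
(1+M_\lambda^fu_f^{-\lambda})^n\le e^{v_f}\le e^{Cd}.
\]
Markov's inequality and a union bound give $\P_{\Id,\Id}(\G^c)\le2^de^{-d}\to0$.

Fix $(\sigma,\tau)$, and let $R$ and $F$ be their sets of fixed points. The orbits of length one contribute the factor $\prod_{i\in R}\ell_{i,F}$ to $L_{\sigma,\tau}$. On $\G$, this is at most $e^{(C+1)d/\lambda}\prod_{i\in R}\min\{\ell_{i,F},u_f\}$. Each capped factor has mean at most
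\[
u_f^{1-\lambda}M_\lambda^f=v_fu_f/n\le Cd\,u_f/n .
\]
The capped factors are independent of each other and of the longer orbits. Since $r\le n$ and $u_f\ge n$, we obtain
\[
Z_\G(\sigma,\tau)\le e^{(C+1)d/\lambda}\,(u_f/n)^n\,(Cd)^r\,W(\sigma).
\]
By \eqref{eq:key} and \eqref{eq:uv}, $\E_\sigma Z_\G\le\exp\{(1-c)f\log d+O(d)\}$.

Take $f_0=d/10$. For $f>f_0$ we have $f!\ge(d/(10e))^f$, and hence
\[
\E[Z_\G\Ind\{f>f_0\}]\le\sum_{f_0<f\le d}\exp\{-cf\log d+O(d)\}\to0 .
\]
Finally, $(1-\rho^2)^{-f_0}=d^{t/10+o(1)}=o(f_0)$ because $t<4$. Proposition~\ref{prop:main} completes the proof.
\end{proof}

For Theorem~\ref{th:fine} we need the typical size of the likelihood ratio when the features are labeled. Let $S=(1-\rho^2)^{-d}$. The bound \eqref{eq:key} shows only that $\log L_\Id\le(1+o(1))S$ w.h.p. The true value is half as large.

\begin{prop}\label{prop:half}
If $n\ge d^{3/2+\varepsilon}$ and $S$ is of order $d\log d$, then $\log L_\Id=(\frac12+o_\P(1))S$ under $\P_{\Id,\Id}$.
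\end{prop}

We will compare the shuffled rows of $Y$ with an independent sample from their average law. This comparison, and its treatment by permanents and complex Gaussians, come from Han and Niles-Weed \cite{HNW24}. We need a bound of smaller order than the trace, which the next lemma provides. Let $J$ be the all-ones matrix.

\begin{lemma}\label{lem:per}
Let $\Delta$ be a real positive semidefinite $n\times n$ matrix with zero row sums, and let $\Sigma=(e/n)\Delta$. If $\|\Sigma\|\le1/200$, then
\[
\log\frac{\per(J+\Delta)}{n!}\le1+134\,\|\Sigma\|^{1/3}\tr\Sigma .
\]
\end{lemma}

\begin{proof}
We may assume $\Sigma\ne0$. Let $V=(\xi+\mathrm i\zeta)/\sqrt2$, where $\xi,\zeta\sim\mathcal N(0,\Sigma)$ are independent. Then $\sum_iV_i=0$ almost surely. By Wick's formula, $\E\prod_{i\in I}V_i\prod_{i\in I'}\bar V_i$ equals $\per\Sigma_{I,I'}$ if $|I|=|I'|$, and vanishes otherwise. In particular, $\sum_{|I|=|I'|=m}\per\Delta_{I,I'}\ge0$ for every $m$. Since $(n-m)!/n!\le(e/n)^m$,
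\[
\frac{\per(J+\Delta)}{n!}=\sum_{m=0}^n\frac{(n-m)!}{n!}\sum_{|I|=|I'|=m}\per\Delta_{I,I'}\le\E\prod_i|1+V_i|^2 .
\]
Put $\eta=\|\Sigma\|^{1/3}<1/2$, and consider $\log|1+v|^2-2\re v+\re(v^2)$. For $|v|\le\eta$ it is at most $2\eta|v|^2$, by Taylor expansion. For $|v|>\eta$ it is at most $2|v|^2\le8(|v|-\eta/2)^2$, by $\log(1+x)\le x$. Therefore
\[
\prod_i|1+V_i|^2\le\exp\Big(\tfrac12(\|\zeta\|^2-\|\xi\|^2)+\Phi^2\Big),\qquad
\Phi^2:=2\eta\|V\|^2+8\sum_i(|V_i|-\eta/2)_+^2 .
\]
We bound the two terms in the exponent separately. First,
\[
\E e^{\|\zeta\|^2-\|\xi\|^2}=\det(I-4\Sigma^2)^{-1/2}\le e^{4\|\Sigma\|\tr\Sigma}.
\]
Second, $\Phi\geq0$ is a $3$-Lipschitz function of $V$. Gaussian concentration gives $\P(|\Phi-\E\Phi|>x)\le2e^{-x^2/(9\|\Sigma\|)}$. Hence $\E e^{4(\Phi-\E\Phi)^2}\le2$, and $\E e^{2\Phi^2}\le2e^{4\E\Phi^2}$. Using $(|v|-\eta/2)_+^2\le4|v|^4/\eta^2$ and $\E|V_i|^4=2\Sigma_{ii}^2$, we find
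\[
\E\Phi^2\le(2\eta+64\|\Sigma\|/\eta^2)\tr\Sigma=66\,\eta\tr\Sigma .
\]
The Cauchy--Schwarz inequality now gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and set
\[
\ell_i(y)=\prod_j\ell(X_{ij},y_j),\qquad g=\frac1n\sum_i\ell_i,\qquad
\Lambda=\prod_ig(Y_i),\qquad \Gamma_{ii'}=\int\ell_i\ell_{i'}\,d\gamma .
\]
We show that $\log\Lambda=(\frac12+o_\P(1))S$, and then that $\log(L_\Id/\Lambda)=o_\P(S)$.

Gaussian integration shows that $\Gamma_{ii'}$ is the likelihood ratio at correlation $\rho^2$, evaluated at the rows $(X_i,X_{i'})$. So the variables $\Gamma_{ii'}-1$, $i<i'$, are centered and uncorrelated, with variance $w_2-1=o(1)$. On the diagonal, $\Gamma_{ii}=\kappa(X_i)$, where
\begin{equation}\label{eq:kappa}
\kappa(x)=(1-\rho^4)^{-d/2}e^{\rho^2\|x\|^2/(1+\rho^2)},\qquad \int\kappa^p\,d\gamma=(1+o(1))S^p
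\end{equation}
for every fixed $p>0$. Consequently,
\begin{equation}\label{eq:chi}
n\int(g-1)^2d\gamma=\frac1n\sum_{i,i'}(\Gamma_{ii'}-1)=(1+o_\P(1))S .
\end{equation}
For fixed $y$, the $\ell_i(y)$ are i.i.d.\ with mean one and second moment $\kappa(y)$. Let $\alpha=\min\{\varepsilon,1\}$. Rosenthal's inequality \cite{BLM13}, together with \eqref{eq:M} and \eqref{eq:kappa}, gives
\begin{align*}
\E\int|g-1|^{2+\alpha}d\gamma&=O\Big((S/n)^{1+\alpha/2}+n^{-1-\alpha}M_{1+\alpha}^d\Big)\\
&=\frac Sn\,O\Big((S/n)^{\alpha/2}+\big(S^{(3+\alpha)/2}/n\big)^\alpha\Big)=o(S/n).
\end{align*}
Uniformly over $x\ge0$, we have $x\log x=(x-1)+\frac12(x-1)^2+O(|x-1|^{2+\alpha})$. It follows that $n\int g\log g\,d\gamma=(\frac12+o_\P(1))S$.

Given $X$, the rows $Y_i$ are independent with densities $\ell_i$. Thus $\log\Lambda$ has conditional mean $n\int g\log g\,d\gamma$. Its conditional variance is at most $n\int g\log^2g\,d\gamma$, which is $O_\P(S)$ by \eqref{eq:chi} and the inequality $x\log^2x\le(x-1)^2$. Chebyshev's inequality yields $\log\Lambda=(\frac12+o_\P(1))S$.

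Both $L_\Id$ and $\Lambda$ are symmetric in the rows of $Y$, so we may compare them under $\P_\Id$. Under that law, $Y$ has conditional density $L_\Id$ given $X$. Hence
\begin{equation}\label{eq:two}
\E_\Id\Big[\frac{\Lambda}{L_\Id}\,\Big|\,X\Big]=1,\qquad
\E_\Id\Big[\frac{L_\Id}{\Lambda}\,\Big|\,X\Big]=\frac{\per H}{n!},\qquad
H_{ii'}:=\int\frac{\ell_i\ell_{i'}}g\,d\gamma .
\end{equation}
The matrix $\Delta=H-J$ has entries $\int(\ell_i-g)(\ell_{i'}-g)g^{-1}d\gamma$. It is positive semidefinite with zero row sums.

Split the integral defining $H$ according to whether $g\ge1/2$. This gives $H\preceq2\Gamma+H'$, where $H'$ is positive semidefinite. Since $\sum_i\ell_i^2\le n^2g^2$, we have $\tr H'\le n^2\gamma(g<1/2)$. For fixed $y$, the lower tail bound for sums of nonnegative variables \cite{BLM13} gives
\[
\P(g(y)<1/2)\le e^{-n/(8\kappa(y))}=O\big((\kappa(y)/n)^4\big).
\]
As $S\le n^{0.7}$, we conclude from \eqref{eq:kappa} that $\E\tr H'=O(S^4/n^2)=o(n)$. Therefore
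\[
\tr\Delta\le2\tr\Gamma+\tr H'=O_\P(nS).
\]
The norm of $\Delta$ is attained on vectors whose coordinates sum to zero, so
\[
\|\Delta\|\le2\|\Gamma-J\|+\tr H'\le2\max_i\Gamma_{ii}+2\Big(\sum_{i\ne i'}(\Gamma_{ii'}-1)^2\Big)^{1/2}+\tr H'=o_\P(n).
\]
Here we used $\max_i\Gamma_{ii}=O_\P(n^{1/4}S)$, which follows from \eqref{eq:kappa} with $p=4$. Lemma~\ref{lem:per} now gives $\per H/n!\le e^{o_\P(S)}$. Applying Markov's inequality to both expectations in \eqref{eq:two} shows that $\log(L_\Id/\Lambda)=o_\P(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fine}]
We have $S=(2e^{\pm\varepsilon}+o(1))\,d\log d$, with the plus sign in the first part and the minus sign in the second. For fixed $\delta\in(0,1)$, Proposition~\ref{prop:main} applies with $f_0=(1-\delta)d$, because $S^{1-\delta}=o(d)$.

For the first part, reject the null if $\max_\pi L_\pi\ge d^d$. By Markov's inequality, the Type-I error is at most $d!/d^d\to0$. Under the alternative we may take $\sigma=\Id$ and $\tau=\Id$. Proposition~\ref{prop:half} then gives $L_\Id\ge d^d$ w.h.p. Moreover,
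\[
\sum_{\pi:\,N_1(\pi)\le f_0}\P_{\Id,\Id}(L_\pi\ge d^d)\le\frac{d!}{d^d}\,\E[Z\Ind\{f\le f_0\}]\to0 .
\]
So w.h.p.\ the maximizer of $L_\pi$ is correct on more than $(1-\delta)d$ features. This holds for every $\delta>0$.

For the second part, choose $\delta>0$ with $e^{-\varepsilon}<1-2\delta$, and let $\G=\{L_\Id\le d^{(1-2\delta)d}\}$. By Proposition~\ref{prop:half}, $\P_{\Id,\Id}(\G)\to1$. Since $\G$ and $L_\tau$ ignore the order of the rows,
\[
\E_\sigma Z_\G(\sigma,\tau)=\E_0[L_\Id L_\tau\Ind_\G]\le d^{(1-2\delta)d}.
\]
Hence $\E[Z_\G\Ind\{f>f_0\}]\le d^{(1-2\delta)d}/\lceil f_0\rceil!=e^{-\delta d\log d+O(d)}\to0$, and Proposition~\ref{prop:main} completes the proof.
\end{proof}

\section{Conclusions}

We have determined the first-order threshold for detecting correlation and aligning features in Gaussian databases with neither user nor feature labels, for all $n\ge d\to\infty$. Hiding the feature labels raises the detection threshold for $\rho^2d$ from order one to $\Theta(n,d)$, which is between $\log d$ and $4\log d$ however many users there are. It does not change the threshold for matching all users. Our procedures search over permutations, and we make no claim about what efficient algorithms can achieve.

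\end{document}
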